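# Influence Maximization Against a Deadline: The Weighted Target Set Selection Problem with Random Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each node $i$ of an undirected graph has a weight $b_i$ and a threshold $g_i$, and becomes active one round after $g_i$ of its neighbors are active. We seek a minimum weight set of seeds that activates the graph within $\lambda$ rounds. The case $\lambda=1$ is the positive influence dominating set problem, and $\lambda=\infty$ is weighted target set selection, which is very hard to approximate in the worst case. We allow any graph and any weights, but draw each $g_i$ independently and uniformly from $\{1,\dots,\deg(i)\}$. Our guarantees compare the expected cost of an algorithm with the expected cost of an optimal solution chosen with full knowledge of the thresholds. For every fixed $\lambda$, we obtain a constant factor, depending only on $\lambda$. For $\lambda=\infty$, a greedy rule achieves the factor $8(1+\ln\Delta)$, where $\Delta$ is the maximum degree. Both bounds hold relative to explicit linear programs. For arbitrary $\lambda$, we obtain the factor $O(\log\Delta)$ if the deadline may be stretched by a factor polylogarithmic in $\Delta$ and in the ratio of the largest to the smallest weight.

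**Keywords:** influence maximization • target set selection • latency • random thresholds • integrality gap • approximation algorithms

## 1. Introduction

A firm that promotes a product on a social network pays some individuals to adopt it and relies on peer influence to reach the rest. Campaigns have deadlines, so the firm can count on only a limited number of rounds of influence.

Two traditions study this problem. Kempe et al. (2003) give every individual a uniformly random threshold that the firm cannot see. Expected influence is then submodular, and good approximation algorithms follow. Chen (2009) lets the firm see the thresholds and requires that everyone be influenced. Submodularity is lost, and with worst-case thresholds the problem is very hard to approximate.

Computational work falls between the two. Raghavan and Zhang (2022) study the one-round case, the *positive influence dominating set* (PIDS) problem. They derive a formulation that is exact on trees and apply it to real networks, with thresholds drawn uniformly at random and then given to the solver. Their branch-and-cut method leaves an average gap of 0.2% on graphs with up to 2.5 million nodes. They identify a general bound on the number of rounds as the next challenge. This raises two questions. Can their inequalities give strong bounds for more than one round? And does the worst-case hardness survive under the threshold distribution used in their experiments?

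We formalize the problem as follows. Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, $m$ edges, maximum degree $\Delta$, and no isolated nodes. Node $i$ has neighborhood $N(i)$, degree $d_i$, rational weight $b_i>0$, and threshold $g_i\in\{1,\dots,d_i\}$. Write $d_X(i)=|N(i)\cap X|$ and $b(X)=\sum_{i\in X}b_i$, and use the latter notation for other vectors as well. Given seeds $S\subseteq V$, the nodes still inactive after round $s$ are

$$I_0(S)=V\setminus S,\qquad I_s(S)=\{i\notin S:\ d_{I_{s-1}(S)}(i)>d_i-g_i\}.$$

These sets decrease with $s$. We call $S$ a *$\lambda$-target set* if $I_\lambda(S)=\emptyset$, and we write $\mathrm{OPT}_\lambda$ for the least weight of such a set. The case $\lambda=\infty$, equivalently $\lambda=n$, is the *weighted target set selection* (WTSS) problem.

The thresholds are *uniform* if they are independent and each $g_i$ is uniform on $\{1,\dots,d_i\}$. The graph and the weights are arbitrary, but are fixed before the thresholds are drawn. The optimum is chosen afterward, so $\mathrm{OPT}_\lambda$ is a random variable.

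### 1.1. Related Literature

With worst-case thresholds and $\lambda=\infty$, Chen (2009) rules out a ratio of $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial time algorithms. Charikar et al. (2016) give an algorithm for the bounded-round version whose ratio is polynomial in $n$. Under a conjecture on planted dense subgraphs, they prove hardness for that version and deduce $n^{1/2-\epsilon}$ hardness for $\lambda=\infty$. Even the PIDS problem has logarithmic hardness (Dinh et al. 2014). Cicalese et al. (2014) solve the unweighted latency-bounded problem on trees and other structured graphs.

On the polyhedral side, Ackerman et al. (2010) model target sets by acyclic orientations. Raghavan and Zhang (2019, 2021) give a WTSS formulation that is exact on trees, and add acyclicity constraints for general graphs. The PIDS polytope of a tree is described by Dell'Amico and Neto (2019) and Raghavan and Zhang (2022).

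For random diffusion, Goyal et al. (2013) approximate the cheapest fixed seed set with a given expected coverage, with or without a deadline. Golovin and Krause (2011) and Tang et al. (2019) study adaptive seeding and compare with the best adaptive policy. None of these benchmarks sees the thresholds in advance. Likewise, the live-edge representation of Kempe et al. (2003) does not describe a seed set that depends on all the thresholds. Known thresholds have been treated by mean-field methods on large networks (Cianfanelli et al. 2026). We know of no published constant or polylogarithmic guarantee against $\mathbb E\,\mathrm{OPT}_\lambda$ on arbitrary graphs for any $\lambda\ge2$.

### 1.2. Contributions and Organization of the Paper

Table 1 lists the results. Throughout, $H(k)=\sum_{j\le k}1/j$, $L=1+\lfloor\log_2\Delta\rfloor$, and $\omega=b_{\max}/b_{\min}$. The quantities $z_\lambda\le \mathrm{OPT}_\lambda$ are the values of the linear programs in Section 2. All three algorithms run in polynomial time and always activate the whole graph.

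**Table 1.** Guarantees for uniform thresholds on any graph with any weights

| Latency | Rounds used | Expected cost at most | Result |
|---|---|---|---|
| Fixed $\lambda$ | $\lambda$ | $2^{O(\lambda^2\log 2\lambda)}\,\mathbb E z_\lambda$ | Theorem 1 |
| $\lambda=\infty$ | Unrestricted | $8H(\Delta)\,\mathbb E z_\infty$ | Theorem 2 |
| Any $\lambda$ | $O(\lambda L^2\log(2\omega\Delta))$ | $270(L+2)\,\mathbb E\,\mathrm{OPT}_\lambda$ | Theorem 3 |

Section 3 treats fixed latency, for a broader class of threshold distributions. It charges the algorithm's cost to a second instance with the same distribution. Section 4 treats unbounded latency, using a lower bound that falls in expectation by a fixed fraction of the residual degree of any seed. Section 5 proves a lower bound on the cost of a deadline and uses it to select seeds in batches. Section 6 concludes.

We borrow several standard tools: local ratio (Bar-Yehuda and Even 1985), harmonic charging (Chvátal 1979), sampling among nearly cheapest candidates (Berger et al. 1994), and deferred decisions and live edges (Kempe et al. 2003).

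## 2. Formulations for the Latency-Constrained Problem

For finite $\lambda$, let $x_i$ indicate that $i$ is a seed, and let $a_{i,s}$ indicate that $i$ is active after round $s$.

$$
\begin{aligned}
(\mathrm{LP}_\lambda)\quad z_\lambda=\min\ &\sum_{i\in V} b_ix_i\\
\text{s.t. }&\sum_{j\in J}a_{j,s-1}\ge(g_i-q)(a_{i,s}-x_i), &&(1)\\
&a_{i,0}=x_i,\quad a_{i,\lambda}=1,\quad 0\le a_{i,s}\le1 .
\end{aligned}
$$

Constraint (1) is imposed for all $i\in V$, $1\le s\le\lambda$, $0\le q<g_i$, and $J\subseteq N(i)$ with $|J|=d_i-q$. For $\lambda=1$ this is exactly LP4 of Raghavan and Zhang (2022). The inequalities are of the knapsack-cover type of Carr et al. (2000). They can be separated by sorting the values $a_{j,s-1}$, $j\in N(i)$.

For $\lambda=\infty$, let $y_{ji}$ indicate that $j$ influences its neighbor $i$.

$$
\begin{aligned}
(\mathrm{LP}_\infty)\quad z_\infty=\min\ &\sum_{i\in V} b_ix_i\\
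\text{s.t. }&\sum_{j\in N(i)}y_{ji}\ge g_i(1-x_i),\quad x_i\ge0 && i\in V,\\
&y_{ij}+y_{ji}\le1,\quad 0\le y_{ji}\le1-x_i && i\in V,\ j\in N(i).
\end{aligned}
$$

This is essentially the tree formulation of Raghavan and Zhang (2021). It has linear size and no acyclicity constraints.

**Proposition 1.** *The incidence vector of a $\lambda$-target set extends to feasible solutions of $\mathrm{LP}_\lambda$ and $\mathrm{LP}_\infty$. For finite $\lambda$, every binary solution of $\mathrm{LP}_\lambda$ defines a $\lambda$-target set.*

**Proof.** A nonseed that is active after round $s$ has at least $g_i$ neighbors active after round $s-1$. At most $q$ of them lie outside $J$, which gives (1). For $\mathrm{LP}_\infty$, put $y_{ji}=1$ exactly when $j$ becomes active strictly before $i$. For the last claim, (1) with $q=0$ shows by induction that $i$ is active after round $s$ whenever $a_{i,s}=1$. □

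With worst-case thresholds, $\mathrm{LP}_2$ already has a gap linear in $n$. Join nodes $h$ and $r$ to $k$ middle nodes, and attach a leaf $v$ to $h$. All thresholds and weights are one, except that $b_v=1/k$. Setting $x_v=1$ and $x_h=1/k$ permits $a_{h,1}=1$ and $a_{j,1}=1/k$ at each middle node $j$, so $z_2\le2/k$. However, $\mathrm{OPT}_2\ge1$, because $r$ is at distance three from $v$.

In the analysis we use continuous *tolerances* $u_i=d_i-g_i+\eta_i$, where the $\eta_i$ are independent and uniform on $(0,1)$. Then $g_i=d_i-\lfloor u_i\rfloor$ and

$$I_s(S)=\{i\notin S:\ d_{I_{s-1}(S)}(i)>u_i\}.\tag{2}$$

Under uniform thresholds, $u_i$ is uniform on $(0,d_i)$. We ignore events of probability zero.

## 3. A Constant Factor for Every Fixed Latency

For $\rho\ge1$, call the thresholds *$\rho$-regular* if they are independent and

$$\Pr(g_i=k)\le\rho\,\Pr(g_i=k')\qquad\text{whenever }1\le k\le k'\le d_i.$$

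Uniform thresholds are 1-regular. So are thresholds uniform on $\{k_i,\dots,d_i\}$, for any choice of the $k_i$. Let $K$ be the least positive integer with $2^K\ge4(10\rho K)^{\lambda-1}$. Then $K=O(\lambda\log(2\rho\lambda))$.

**Algorithm 1** (Backward Walks). Start with $S=\emptyset$ and $\bar b=b$. While $I_\lambda(S)\neq\emptyset$, write $I_s=I_s(S)$ and do the following.

1. Take the first node $v$ of $I_\lambda$. Consider the random walk with $X_\lambda=v$ in which $X_{s-1}$ is uniform on $N_s(X_s)$, where $N_s(i)=N(i)\cap I_{s-1}$.
2. Compute $p_i=\sum_{s=0}^{\lambda}\Pr(X_s=i)$ for all $i$, and let $\varepsilon=\min\{\bar b_i/p_i:p_i>0\}$.
3. Replace $\bar b$ by $\bar b-\varepsilon p$, and add to $S$ a node that attains the minimum.

By (2), $N_s(i)\ne\emptyset$ for $i\in I_s$, so the walk is well defined. It avoids $S$, so there are at most $n$ iterations. The algorithm is deterministic. The successive values of $\varepsilon$ solve a triangular linear system, so they have polynomial encoding length.

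**Theorem 1.** *Let $\lambda$ be finite and the thresholds $\rho$-regular. Algorithm 1 returns a $\lambda$-target set $S$, and*

$$\mathbb E z_\lambda\le \mathbb E\,\mathrm{OPT}_\lambda\le\mathbb E\, b(S)\le(\lambda+1)\,(10\rho K2^K)^{\lambda}\ \mathbb E z_\lambda .$$

The 1-regular case includes $g_i=d_i$, which is vertex cover. So in this generality the constant cannot be made arbitrarily close to one unless P = NP.

The difficulty is that an optimal solution for $g$ may put very little mass on the algorithm's walks. We therefore build a second threshold vector $g'$, with the same distribution, whose solutions cannot avoid them.

Let $f_i$ be the density of $u_i$. Regularity gives $f_i(t')\le\rho f_i(t)$ for $0<t\le t'$. Independently of $u$ and of each other, draw variables $\xi_i$ with

$$\Pr(\xi_i=2^{-k})=\frac{2^{-k}}{\rho K}\qquad(k=1,\dots,K),$$

and let $\xi_i=\infty$ with the remaining probability. If $\xi_i<\infty$, put $u_i'=\xi_iu_i$. This contributes

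$$\frac1{\rho K}\sum_{k=1}^Kf_i(2^kt)\le f_i(t)$$

to the density of $u'_i$. If $\xi_i=\infty$, draw $u'_i$ independently, with density proportional to the difference of the two sides. Then $u'$ has the same distribution as $u$. Put $g_i'=d_i-\lfloor u_i'\rfloor$, and let $(x',a')$ be an optimal solution of $\mathrm{LP}_\lambda$ for $g'$. Thus $\mathbb E[b\cdot x']=\mathbb Ez_\lambda$.

Now condition on $u$, which determines the run of the algorithm, and fix one iteration. Define $Q_0=I_0$ and, for $s\ge1$,

$$\phi_s(i)=\frac{|N_s(i)\cap Q_{s-1}|}{|N_s(i)|}\quad(i\in I_s),\qquad Q_s=\{i\in I_s:\ 2\xi_i\le\phi_s(i)\}.$$

**Lemma 1.** *For $0\le s\le\lambda$ and $i\in I_s$, we have $\Pr(i\in Q_s\mid u)\ge(10\rho K)^{-s}$.*

**Proof.** The case $s=0$ is trivial, so let $s\ge1$. By induction on $s$, increasing any $\xi_j$ can only decrease $\phi_s$ and shrink $Q_s$.

Condition further on all $\xi_j$ with $j\ne i$, and let $\pi$ be the conditional probability that $i\in Q_s$. Let $\zeta\le\infty$ be the smallest possible value of $\xi_i$ for which $i\notin Q_s$. By monotonicity, $i\in Q_s$ exactly when $\xi_i<\zeta$, and $\phi_s(i)<2\zeta$ whenever $\xi_i\ge\zeta$. We bound $\phi_s(i)$ on the event $i\notin Q_s$.

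*Case 1: $\zeta=2^{-K}$.* Then $\phi_s(i)<2^{1-K}$.

*Case 2: $2^{-K}<\zeta<\infty$.* Then $\pi\ge\Pr(\xi_i=\zeta/2)=\zeta/(2\rho K)$, so $\phi_s(i)<4\rho K\pi$.

*Case 3: $\zeta=\infty$.* Then $\pi\ge1/(2\rho K)$, so $\phi_s(i)\le1\le2\rho K\pi$.

On the event $i\in Q_s$ we use $\phi_s(i)\le1$. The conditional mean of $\phi_s(i)$ is therefore at most $5\rho K\pi+2^{1-K}$. Averaging gives

$$\mathbb E[\phi_s(i)\mid u]\le5\rho K\Pr(i\in Q_s\mid u)+2^{1-K}.$$

By induction, the left side is at least $(10\rho K)^{-(s-1)}$. By the choice of $K$, the term $2^{1-K}$ is at most half of that quantity. The claim follows. □

Define $h_0(i)=x'_i$ and, for $i\in I_s$,

$$h_s(i)=x_i'+\frac1{|N_s(i)|}\sum_{j\in N_s(i)}h_{s-1}(j).$$

Then $h_\lambda(v)=p\cdot x'$.

**Lemma 2.** *If $i\in Q_s$, then $a'_{i,s}\le2^{Ks}h_s(i)$.*

**Proof.** Equality holds for $s=0$. Let $s\ge1$ and $J=N_s(i)\cap Q_{s-1}$. Because $i\in Q_s$, the value $\xi_i$ is finite, and (2) gives

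$$|J|\ge2\xi_i|N_s(i)|>2\xi_iu_i=2u_i'\ge2(d_i-g_i').$$

With $q=d_i-|J|$, it follows that $g_i'-q>|J|/2\ge2^{-K}|N_s(i)|$. Constraint (1) for $g'$ and the induction hypothesis now yield

$$a'_{i,s}\le x_i'+\frac{2^K}{|N_s(i)|}\sum_{j\in J}a'_{j,s-1}\le2^{Ks}h_s(i).\qquad\square$$

**Proof of Theorem 1.** Let $p^t$ and $\varepsilon_t$ be the values in iteration $t$. Then $\sum_t\varepsilon_tp^t\le b$, with equality on the coordinates in $S$. The entries of each $p^t$ sum to $\lambda+1$, so $b(S)\le(\lambda+1)\sum_t\varepsilon_t$.

Put $\gamma=(10\rho K2^K)^{-\lambda}$. Since $a'_{v,\lambda}=1$, Lemmas 1 and 2 give $\mathbb E[p^t\cdot x'\mid u]\ge\gamma$ for every $t$. Hence

$$\mathbb E[b\cdot x'\mid u]\ge\sum_t\varepsilon_t\,\mathbb E[p^t\cdot x'\mid u]\ge\frac{\gamma}{\lambda+1}\,b(S).$$

Taking expectations proves the last inequality of the theorem. The others follow from Proposition 1 and the feasibility of $S$. □

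## 4. A Logarithmic Factor for Unbounded Latency

From now on the thresholds are uniform. We analyze a familiar heuristic.

**Algorithm 2** (Residual Degree Greedy). While the set $A$ of inactive nodes is nonempty, seed a node $v\in A$ that minimizes $b_v/d_A(v)$, and let influence spread until it stops. Break ties by a fixed order.

**Theorem 2.** *For uniform thresholds, Algorithm 2 returns an $\infty$-target set $S$ with*

$$\mathbb E\,b(S)\le8H(\Delta)\,\mathbb Ez_\infty\le8H(\Delta)\,\mathbb E\,\mathrm{OPT}_\infty.$$

Algorithm 2 observes only which nodes become active. The theorem therefore also shows that knowing all thresholds in advance saves at most a factor $8H(\Delta)$ in expected cost.

We first describe a general class of procedures. An *exploration* maintains a state $A\subseteq U$, initially $A=U=V$. Here $A$ is the inactive set, and $U\setminus A$ consists of the active nodes that have not yet exerted their influence. There are two moves.

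- *Seeding* a set of nodes removes them from $A$.
- A *step* sets $U\leftarrow A$ and then $A\leftarrow\{i\in U:d_U(i)>u_i\}$.

The choice of move may depend on earlier states and on independent coin tosses. Together these form the *history* $\mathcal H$.

Two facts follow from (2) by induction. First, if an exploration reaches $A=\emptyset$ after $s$ steps, then its seeds form an $s$-target set. Second, suppose that steps are taken until $A=U$; we then say that the exploration is *at rest*. At that point $A$ is the largest set $Z$ of nonseeds with $d_Z(i)>u_i$ for all $i\in Z$. In particular, it does not depend on the order of seeding.

**Lemma 3.** *Given $\mathcal H$, the tolerances $u_i$, $i\in A$, are independent, and $u_i$ is uniform on $(0,d_U(i))$. In particular, $d_U(i)\ge1$ for $i\in A$.*

**Proof.** Fix the coin tosses. The vectors $u$ that produce a given sequence of states form a product set. The sets $U$ decrease, so the factor for a node $i\in A$ is $(0,d_U(i))$. □

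Let $e(X)$ be the number of edges inside $X$. Define

$$\psi(X)=e(X)-u(X),\qquad D(A)=\max_{X\subseteq A}\psi(X)\ge0.$$

Let $W(A)$ be the mean of $D(A)$ when the $u_i$ are independent and uniform on $(0,d_A(i))$, with $W(\emptyset)=0$. Thus $W$ is a deterministic function of $A$. By Lemma 3, an exploration at rest satisfies

$$W(A)=\mathbb E[D(A)\mid\mathcal H].\tag{3}$$

**Lemma 4.** *If $(x,y)$ is feasible for $\mathrm{LP}_\infty$, then $D(A)\le\sum_{i\in A}d_A(i)x_i$ for every $A\subseteq V$.*

**Proof.** Let $i\in X\subseteq A$. Each neighbor outside $X$ sends at most $1-x_i$ to $i$, so

$$\sum_{j\in N(i)\cap X}y_{ji}\ge\big(g_i-d_i+d_X(i)\big)(1-x_i)\ge d_X(i)-u_i-d_X(i)x_i.$$

Summing over $i\in X$ gives $e(X)\ge2e(X)-u(X)-\sum_{i\in X}d_X(i)x_i$, which implies the claim. □

The next lemma compares a cascade with the change in the maximizer of $\psi$ when one node is forced into it. A similarity between such dynamic and static avalanches was observed numerically, for the random-field Ising model, by Liu and Dahmen (2009).

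**Lemma 5.** *Suppose that an exploration is at rest with inactive set $A$. Seed $v\in A$, and let $A'$ be the inactive set when it is next at rest. Then*

$$W(A)-\mathbb E[W(A')\mid\mathcal H]\ge d_A(v)/8.$$

**Proof.** Work in $G[A]$, with $u$ distributed as in Lemma 3. For $v\in B\subseteq A$, write $\bar B=A\setminus B$.

The function $\psi$ is supermodular, and almost surely its values are distinct. Let $X_0$ maximize $\psi$ among the sets that omit $v$, and let $X_1$ maximize it among the sets that contain $v$. Neither set depends on $u_v$. Since $\psi(X_0\cap X_1)+\psi(X_0\cup X_1)\ge\psi(X_0)+\psi(X_1)$, we have $X_0\subseteq X_1$.

*Step 1: The distribution of $X_1\setminus X_0$.* Fix $B$ and a partition $\bar B=X\cup Y$. We claim that $X_0=X$ and $X_1=X\cup B$ exactly when the following hold:

1. $u(Z)\le e(X)-e(X\setminus Z)$ for all $Z\subseteq X$.
2. $u(Z)-\sum_{i\in Z}d_B(i)\ge e(X\cup Z)-e(X)$ for all $Z\subseteq Y$.
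3. $e(Z)\le u(Z)-\sum_{i\in Z}d_X(i)\le e(B)-e(B\setminus Z)$ for all $Z\subseteq B\setminus\{v\}$.

Condition 1 says that no subset of $X$ is better than $X$. Condition 2 says that no superset of $X\cup B$ is better than $X\cup B$. Condition 3 says that $X$ and $X\cup B$ are the two maximizers among the sets that lie between them. So the conditions are necessary. Conversely, by supermodularity, Condition 1 implies that taking the union with $X$ never decreases $\psi$. Condition 2 implies the same for intersecting with $X\cup B$. Neither operation changes whether a set contains $v$, so Condition 3 gives sufficiency.

Now translate the coordinates:

$$\tilde u_i=u_i\ \ (i\in X),\qquad \tilde u_i=u_i-d_B(i)\ \ (i\in Y),\qquad \tilde u_i=u_i-d_X(i)\ \ (i\in B\setminus\{v\}).$$

By the same supermodularity argument, Conditions 1 and 2 say exactly that $X$ maximizes $e(\cdot)-\tilde u(\cdot)$ over the subsets of $\bar B$. They imply $\tilde u_i\le d_X(i)$ on $X$ and $\tilde u_i\ge0$ on $Y$. Under these conditions, the range $0<u_i<d_A(i)$ is therefore equivalent to $0<\tilde u_i<d_{\bar B}(i)$ for $i\in\bar B$.

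Condition 3 places $(\tilde u_i)_{i\in B\setminus\{v\}}$ in a polytope that depends only on $G[B]$ and $v$. It implies $0\le\tilde u_i\le d_B(i)$, so the range restrictions on these coordinates are automatic. Let $\alpha(B)$ be the volume of this polytope, with $\alpha(\{v\})=1$.

As $X$ varies, the regions defined by Conditions 1 and 2 partition the box $\prod_{i\in\bar B}(0,d_{\bar B}(i))$. Hence the event $X_1\setminus X_0=B$ has volume

$$\alpha(B)\prod_{i\in\bar B}d_{\bar B}(i)$$

in the coordinates $A\setminus\{v\}$. Given this event, $(\tilde u_i)_{i\in\bar B}$ is uniform on that box. Since $\tilde u=u$ on $X_0$,

$$\mathbb E[\psi(X_0)\mid X_1\setminus X_0=B]=W(\bar B).\tag{4}$$

*Step 2: The cascade has the same distribution.* We have $A\setminus A'=B$ exactly when two things happen. First, $u_i<d_{\bar B}(i)$ for all $i\in\bar B$. Second, $v$ activates all of $B$ while $\bar B$ is held inactive. The second event says that the numbers $u_i-d_{\bar B}(i)$, $i\in B\setminus\{v\}$, lie in $(0,d_B(i))$ and, used as tolerances, let $v$ activate $G[B]$. Its volume $\beta(B)$ depends only on $G[B]$ and $v$. Summing over $B$ in Steps 1 and 2 gives

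$$\sum_{v\in B\subseteq A}\alpha(B)\prod_{i\in\bar B}d_{\bar B}(i)=\prod_{i\in A\setminus\{v\}}d_A(i)=\sum_{v\in B\subseteq A}\beta(B)\prod_{i\in\bar B}d_{\bar B}(i).$$

This identity of volumes holds for every node set $A$ containing $v$. (If a node other than $v$ is isolated in $G[A]$, every term is zero.) The term $B=A$ has coefficient one, so induction on $|A|$ gives $\alpha=\beta$. Thus $A\setminus A'$ and $X_1\setminus X_0$ have the same distribution, and (4) gives $\mathbb E\psi(X_0)=\mathbb EW(A')$.

*Step 3: The gain.* Put $d=d_A(v)$ and $\zeta=\psi(X_1)+u_v-\psi(X_0)$. Then $\zeta$ is independent of $u_v$. It lies in $[0,d]$, because adding $v$ to a set adds between $0$ and $d$ edges. Moreover, $D(A)=\psi(X_0)+(\zeta-u_v)^+$.

Replacing every $u_i$ by $d_A(i)-u_i$ preserves the distribution of $u$. It turns $\psi(X)$ into $\psi(A\setminus X)-\psi(A)$, and hence turns $\zeta$ into $d-\zeta$. So $\mathbb E\zeta=d/2$, and

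$$W(A)-\mathbb EW(A')=\mathbb E(\zeta-u_v)^+=\frac{\mathbb E\zeta^2}{2d}\ge\frac d8.\qquad\square$$

**Proof of Theorem 2.** Suppose that iteration $t$ starts with inactive set $A_t$ and seeds $v_t$. The ratios $r_t=b_{v_t}/d_{A_t}(v_t)$ are nondecreasing, and

$$b(S)=\int_0^\infty\sum_{t:\,r_t>r}d_{A_t}(v_t)\,dr.$$

For $r>0$, let $A(r)$ be the first $A_t$ with $r_t>r$, or $\emptyset$ if there is none. This set is reached at a stopping time. Let $x^*$ be optimal for $\mathrm{LP}_\infty$. Sum Lemma 5 over the iterations from that time on, and then apply (3) and Lemma 4:

$$\mathbb E\sum_{t:\,r_t>r}d_{A_t}(v_t)\le8\,\mathbb EW(A(r))\le8\,\mathbb E\sum_{i\in A(r)}d_{A(r)}(i)\,x_i^*.$$

By the greedy rule, each $i\in A(r)$ has $d_{A(r)}(i)\le\min\{d_i,\lfloor b_i/r\rfloor\}$. The integral of this bound over $r>0$ is $b_iH(d_i)$. Hence $\mathbb E\,b(S)\le8H(\Delta)\,\mathbb E[b\cdot x^*]$. □

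## 5. Arbitrary Latency

The factor in Theorem 1 grows quickly with $\lambda$, and Algorithm 2 ignores the deadline. We now control cost and time together.

Let $\Lambda$ be the least power of two that is at least $\min\{4\Delta,\ 1400(\lambda+1)L\}$. Write $\mathrm{vol}_U(X)=\sum_{i\in X}d_U(i)$. A state is *quiet* if $\mathrm{vol}_U(U\setminus A)\le\mathrm{vol}_U(U)/\Lambda$. A *batch* on $C\subseteq A$ at rate $q$ seeds each node of $C$ independently with probability $q$, and then takes $\Lambda$ steps.

**Algorithm 3** (Batched Greedy). For each level $\ell=0,1,\dots,\lceil\log_2(\omega\Delta)\rceil$, put $r_\ell=2^\ell b_{\min}/\Delta$ and do the following.

1. Take steps until the state is quiet. If the total number of these *waiting steps*, over all levels, reaches $\lceil\Lambda\ln(\omega\Delta\Lambda)\rceil$, seed all of $A$ and stop.
2. For $q=1/\Lambda,\,2/\Lambda,\,4/\Lambda,\dots,1$, run a batch at rate $q$ on the current set $C=\{i\in A:b_i\le r_\ell\, d_U(i)\}$.

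The output $S$ is the set of all nodes seeded.

**Theorem 3.** *For uniform thresholds and any finite $\lambda\ge1$, the output of Algorithm 3 always activates $G$ within $O(\min\{\lambda L,\Delta\}\,L\log(2\omega\Delta))$ rounds. Over the thresholds and the coin tosses,*

$$\mathbb E\,b(S)\le270(L+2)\,\mathbb E\,\mathrm{OPT}_\lambda.$$

We prove three lemmas first. Lemma 6 shows that a deadline is costly even for an optimizer who knows the thresholds. It starts from the standard observation that each edge carries influence in at most one direction (Ackerman et al. 2010, Como et al. 2026), which we apply to two solutions at once.

**Lemma 6.** *Consider a graph with $m\ge1$ edges, degrees between $1$ and $\Delta$, and uniform thresholds. Let $M$ be the least total degree of a $\lambda$-target set. Then $\mathbb EM\ge4m/\Lambda$.*

**Proof.** For any labeling $\tau$ of the nodes by integers,

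$$\sum_i|\{j\in N(i):\tau_j<\tau_i\}|\le m.\tag{5}$$

Taking $\tau$ to be the activation times of a minimizing set gives $M\ge g(V)-m$. Since $\mathbb Eg(V)=m+n/2$, we obtain $\mathbb EM\ge n/2\ge m/\Delta$. It remains to prove that $\mathbb EM\ge m/(350(\lambda+1)L)$.

Group the nodes by degree into at most $L$ classes $[\delta,2\delta)$, where $\delta$ is a power of two. Some class $\Gamma$, of size $k$, has total degree at least $2m/L$. Hence $k\delta\ge m/L$. Put

$$\sigma=\frac{k\delta}{32\mathrm e(\lambda+1)},\qquad\theta_i=d_i-u_i.$$

The $\theta_i$ are independent and uniform on $(0,d_i)$, and $\theta_i\le g_i$. Call $\theta$ *good* if $\theta(V)\ge m$ and there is a $\lambda$-target set of total degree at most $\sigma$.

Suppose that $\theta$ and $\theta'$ are good and agree outside $\Gamma$. Suppose also that they have such target sets $S$ and $S'$ whose activation times $\tau$ and $\tau'$ agree on $\Gamma$. Consider the labeling $\min(\tau,\tau')$. Every $i\notin S\cup S'$ has at least $\max(\theta_i,\theta'_i)$ neighbors with a smaller label. For $i\in\Gamma$ this holds because $\tau_i=\tau_i'$. For $i\notin\Gamma$ we have $\theta_i=\theta_i'$, and we use whichever process activates $i$ first. By (5),

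$$m\ge\sum_i\max(\theta_i,\theta_i')-2\sigma\ge m+\sum_i(\theta_i'-\theta_i)^+-2\sigma.$$

Adding the symmetric inequality gives $\|\theta-\theta'\|_1\le4\sigma$.

There are at most $(\lambda+1)^k$ patterns of activation times on $\Gamma$. Once the coordinates outside $\Gamma$ are fixed, the good vectors therefore lie in at most $(\lambda+1)^k$ balls of $\ell_1$-radius $4\sigma$. Each ball has volume $(8\sigma)^k/k!$, so

$$\Pr(\theta\text{ is good})\le\frac{(\lambda+1)^k(8\sigma)^k}{k!\,\delta^k}\le\left(\frac{8\mathrm e(\lambda+1)\sigma}{k\delta}\right)^k\le\frac14 .$$

By symmetry, $\Pr(\theta(V)\ge m)=1/2$. Thus $\Pr(M>\sigma)\ge1/4$, and $\mathbb EM\ge\sigma/4\ge m/(128\mathrm e(\lambda+1)L)$. Finally, $128\mathrm e<350$. □

Let $S^*$ be an optimal $\lambda$-target set. For a state $(A,U)$, let $\bar A$ be the inactive set at rest if no more nodes are seeded. Define the nonnegative potentials

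$$\Psi=\mathbb E[W(\bar A)\mid\mathcal H],\qquad\mu=\mathrm{vol}_U(A).$$

**Lemma 7.** *In a quiet state, both $\Psi$ and $\mu/\Lambda$ are at most $\mathbb E[\mathrm{vol}_U(S^*\cap A)\mid\mathcal H]$.*

**Proof.** By (3), $\Psi=\mathbb E[D(\bar A)\mid\mathcal H]$. Proposition 1 and Lemma 4 give $D(\bar A)\le\mathrm{vol}_U(S^*\cap A)$.

For the second bound, assume $A\ne\emptyset$. Discard the isolated nodes of $G[U]$, none of which lies in $A$. Give each remaining $i\in U\setminus A$ a new independent tolerance, uniform on $(0,d_U(i))$. By Lemma 3, $G[U]$ now has uniform thresholds.

Seed $(S^*\cap A)\cup(U\setminus A)$ in this instance. By (2) and induction, its inactive set after round $s$ is contained in $I_s(S^*)$. So these seeds form a $\lambda$-target set, and Lemma 6 gives

$$\mathbb E[\mathrm{vol}_U(S^*\cap A)\mid\mathcal H]+\mathrm{vol}_U(U\setminus A)\ge2\,\mathrm{vol}_U(U)/\Lambda.$$

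The claim follows because the state is quiet and $\mu\le\mathrm{vol}_U(U)$. □

The last lemma says that a batch either activates most of its candidates or reduces one of the potentials.

**Lemma 8.** *Run a batch on $C$ at rate $q$ from any state $(A,U)$. Let $A^+$, $\Psi^+$, and $\mu^+$ be the values afterward. With expectations conditioned on the history before the batch,*

$$q\,\mathbb E\,\mathrm{vol}_U(C\cap A^+)\le\frac q4\mathrm{vol}_U(C)+32(\Psi-\mathbb E\Psi^+)+\frac{\mu-\mathbb E\mu^+}{\Lambda}.$$

**Proof.** Let $R\subseteq C$ be the sampled seeds. Let $Z\subseteq A^+$ be the inactive set at rest if nothing is seeded after $R$. Then $\mathbb E\Psi^+=\mathbb EW(Z)$. We treat $Z$ and $A^+\setminus Z$ separately.

*Nodes that are never activated.* The same set $Z$ results from the following exploration. First come to rest. Then visit the nodes of $C$ in order, tossing each node's coin only at its turn. If the coin selects a node that is still inactive, seed it and come to rest again. The inactive set always contains $Z$, so Lemma 5 gives

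$$\Psi-\mathbb EW(Z)\ge\frac q8\,\mathbb E\sum_{i\in C\cap Z}d_Z(i).$$

Every $i\in Z$ has $d_Z(i)>u_i$. So either $u_i\le d_U(i)/4$, an event of probability $1/4$, or $d_U(i)<4d_Z(i)$. Consequently,

$$q\,\mathbb E\,\mathrm{vol}_U(C\cap Z)\le\frac q4\mathrm{vol}_U(C)+32(\Psi-\mathbb E\Psi^+).\tag{6}$$

*Nodes that are activated late.* We use the live-edge representation. Let each $i\in A$ point to an independent, uniformly chosen neighbor in $U$. Let $t(i)\le\infty$ be the number of pointers followed from $i$ until $R\cup(U\setminus A)$ is reached.

Given $R$, the sets $A_s=\{i\in A:t(i)>s\}$ have the same joint distribution as the inactive sets after $s$ steps. Indeed, put $A_{-1}=U$. In both processes $A_0=A\setminus R$, and given the past, each $i\in A_s$ remains in $A_{s+1}$ independently with probability $d_{A_s}(i)/d_{A_{s-1}}(i)$. We may therefore compute with $A^+\setminus Z=\{i:\Lambda<t(i)<\infty\}$.

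Fix $s\in\{1,\dots,\Lambda\}$. For a path $P=(i_0,\dots,i_s)$ of distinct nodes of $A$ with $i_0\in C$, put

$$w(P)=\Pr(i_1,\dots,i_s\notin R)\prod_{k=1}^{s-1}\frac1{d_U(i_k)}.$$

If $\Lambda<t(i_0)<\infty$, then the first $s$ pointers from $i_0$ trace such a path and avoid $R$. Hence

$$\mathbb E\,\mathrm{vol}_U\big(C\cap (A^+\setminus Z)\big)\le\sum_Pw(P).$$

Now reverse the path. Consider the event that the pointers from $i_s$ follow $P$ backward, that $i_0\in R$, and that $i_1,\dots,i_s\notin R$. It has probability $q\,w(P)/d_U(i_s)$, and it implies $t(i_s)=s$. These events are disjoint for distinct paths ending at $i_s$. Therefore

$$q\sum_Pw(P)\le\mathbb E\,\mathrm{vol}_U(\{i\in A:t(i)=s\}).$$

Averaging over $s$ gives

$$q\,\mathbb E\,\mathrm{vol}_U\big(C\cap (A^+\setminus Z)\big)\le\frac{\mathbb E\,\mathrm{vol}_U(A\setminus A^+)}{\Lambda}\le\frac{\mu-\mathbb E\mu^+}{\Lambda}.\tag{7}$$

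Adding (6) and (7) completes the proof. □

**Proof of Theorem 3.** *Number of rounds.* At the last level $r_\ell\ge b_{\max}$, so $C=A$, and the batch at rate one empties $A$. An early stop also empties $A$. Each level takes $\Lambda(1+\log_2\Lambda)$ steps in its batches, and there are at most $\lceil\Lambda\ln(\omega\Delta\Lambda)\rceil$ waiting steps in all. Because $\Lambda<8\Delta$, the total is $O(\Lambda L\log(2\omega\Delta))$, as claimed.

*Cost of an early stop.* The quantity $\mathrm{vol}_U(U)$ starts at $2m$ and never increases. Each waiting step multiplies it by at most $1-1/\Lambda$. So at an early stop $|A|\le\mathrm{vol}_U(U)\le2m/(\omega\Delta\Lambda)$, and

$$b(A)\le\frac{2m\,b_{\min}}{\Delta\Lambda}\le\mathbb E\,\mathrm{OPT}_\lambda.$$

The last inequality follows from Lemma 6 and $\mathrm{OPT}_\lambda\ge b_{\min}M/\Delta$.

*Cost of one level.* Condition on the history up to the quiet state $(A_\ell,U_\ell)$ in which the batches of level $\ell$ begin. Number these batches $k=0,1,\dots,\log_2\Lambda$. Let $c_k$, $\Psi_k$, and $\mu_k$ be the expected values of $q\,\mathrm{vol}_U(C)$, $\Psi$, and $\mu$ at the start of batch $k$. The expected cost of batch $k$ is at most $r_\ell c_k$.

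Within a level, the set $C$ and the degrees $d_U$ only decrease, while $q$ doubles. Lemma 8 therefore gives

$$c_{k+1}\le\tfrac12c_k+64(\Psi_k-\Psi_{k+1})+2(\mu_k-\mu_{k+1})/\Lambda.$$

Also, $c_0\le\mu_0/\Lambda$. Summing and applying Lemma 7,

$$\sum_kc_k\le128\Psi_0+6\mu_0/\Lambda\le134\,\mathbb E[\mathrm{vol}_{U_\ell}(S^*\cap A_\ell)\mid\mathcal H].$$

*Summing over levels.* Put $A_\ell=\emptyset$ if the batches of level $\ell$ are never reached. The expected cost of all batches is at most

$$134\,\mathbb E\sum_{i\in S^*}\ \sum_{\ell:\,i\in A_\ell}r_\ell\,d_{U_\ell}(i).$$

If $i\in A_\ell$, then $r_\ell\le r_\ell\,d_{U_\ell}(i)<2b_i$. For $\ell=0$ this follows from the definition of $r_0$. For $\ell\ge1$ it holds because $i$ was not seeded in the last batch of level $\ell-1$.

The levels with $r_\ell\le b_i/d_i$ contribute at most $2b_i$ to the inner sum, by a geometric series. At most $L+1$ levels have $b_i/d_i<r_\ell<2b_i$, and each contributes less than $2b_i$. So the inner sum is at most $2(L+2)b_i$. Including the early stop,

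$$\mathbb E\,b(S)\le\big(268(L+2)+1\big)\,\mathbb E\,\mathrm{OPT}_\lambda.\qquad\square$$

## 6. Conclusions

Under uniform thresholds, no choice of graph and weights reproduces the worst-case inapproximability of target set selection, whether the latency is fixed or unbounded. The time-indexed version of the PIDS inequalities is within a constant factor of the optimum in expectation for each fixed latency. For unbounded latency, a linear-size relaxation with no acyclicity constraints is within a logarithmic factor.

The guarantees are ratios of expectations and need not hold for each draw of the thresholds. The constants are large, especially in Theorem 1, so they do not account for gaps as small as those observed in computation. We report no experiments.

Three questions remain open. The first is whether the logarithm in Theorem 2 can be replaced by a constant. The second is whether a polylogarithmic factor is possible for every $\lambda$ without stretching the deadline. The third is which distributions admit analogues of Theorems 2 and 3, whose proofs use exact uniformity.

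## References

Ackerman E, Ben-Zwi O, Wolfovitz G (2010) Combinatorial model and bounds for target set selection. *Theoretical Comput. Sci.* 411:4017–4022.

Bar-Yehuda R, Even S (1985) A local-ratio theorem for approximating the weighted vertex cover problem. *Ann. Discrete Math.* 25:27–46.

Berger B, Rompel J, Shor PW (1994) Efficient NC algorithms for set cover with applications to learning and geometry. *J. Comput. System Sci.* 49(3):454–477.

Carr RD, Fleischer LK, Leung VJ, Phillips CA (2000) Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*, 106–115.

Charikar M, Naamad Y, Wirth A (2016) On approximating target set selection. *Proc. APPROX/RANDOM*, LIPIcs 60.

Chen N (2009) On the approximability of influence in social networks. *SIAM J. Discrete Math.* 23(3):1400–1415.

Chvátal V (1979) A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4(3):233–235.

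Cianfanelli L, Messina S, Como G, Fagnani F (2026) Optimal interventions on the linear threshold model in large-scale networks. *Nonlinear Anal. Hybrid Systems* 61:101740.

Cicalese F, Cordasco G, Gargano L, Milanič M, Vaccaro U (2014) Latency-bounded target set selection in social networks. *Theoretical Comput. Sci.* 535:1–15.

Como G, Durand S, Fagnani F (2026) Intervention problems in the linear threshold model: A general formulation and new results. arXiv:2609.17146.

Dell'Amico M, Neto J (2019) On $f$-domination: Polyhedral and algorithmic results. *Math. Methods Oper. Res.* 90:1–22.

Dinh TN, Shen Y, Nguyen DT, Thai MT (2014) On the approximability of positive influence dominating set in social networks. *J. Combinatorial Optim.* 27(3):487–503.

Golovin D, Krause A (2011) Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *J. Artificial Intelligence Res.* 42:427–486.

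Goyal A, Bonchi F, Lakshmanan LVS, Venkatasubramanian S (2013) On minimizing budget and time in influence propagation over social networks. *Soc. Network Anal. Mining* 3(2):179–192.

Kempe D, Kleinberg J, Tardos É (2003) Maximizing the spread of influence through a social network. *Proc. KDD*, 137–146.

Liu Y, Dahmen KA (2009) Unexpected universality in static and dynamic avalanches. *Phys. Rev. E* 79:061124.

Raghavan S, Zhang R (2019) A branch-and-cut approach for the weighted target set selection problem on social networks. *INFORMS J. Optim.* 1(4):304–322.

Raghavan S, Zhang R (2021) Weighted target set selection on trees and cycles. *Networks* 77(4):587–609.

Raghavan S, Zhang R (2022) Rapid influence maximization on social networks: The positive influence dominating set problem. *INFORMS J. Comput.* 34(3):1345–1365.

Tang J, Huang K, Xiao X, Lakshmanan LVS, Tang X, Sun A, Lim A (2019) Efficient approximation algorithms for adaptive seed minimization. *Proc. SIGMOD*. arXiv:1907.09668.
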